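# Turning points of efficient trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider time-autonomous optimal control problems with one state variable and $N$ objectives that are discounted at a common rate. Suppose that velocities are bounded, and that payoffs are bounded above, upper semi-continuous, and concave in the velocity. Then every Pareto efficient value is attained by a trajectory that changes direction at most $N-1$ times, each swing being longer than the one before. Under strict concavity, all efficient trajectories have this form. For every $N$ the bound is attained by a problem with smooth data.

---

A planner who steers a single stock towards a single discounted objective has no reason to reverse course. Hartl (1987) proved this for time-autonomous problems under a uniqueness assumption. Jaakkola and Wagener (2026) replaced uniqueness by concavity in the velocity: some optimal trajectory is then monotone, and under strict concavity all of them are. Related results for one objective are due to Akao et al. (2025) for a growth model, Cupini and Marcelli (2011) for finite horizons, and Colonius and Sieveking (1989) for planar problems.

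Jaakkola and Wagener were motivated by differential games. A game, however, has as many objectives as players, and its cooperative benchmark is Pareto efficiency. Several objectives also appear in bargaining problems, in maximin problems, and in problems with integral constraints. The monotonicity theorem covers maximisers of weighted sums of the objectives. But if the problem is not concave in the state, weighted sums can miss parts of the Pareto frontier. The usual remedy adds a state variable for each further objective (Kumar & Vladimirsky, 2009), so that the problem is no longer one-dimensional.

This article determines what takes the place of monotonicity. We assume a common discount rate, bounded velocities, and payoffs that are bounded above, upper semi-continuous and concave in the velocity. We need no smoothness, no uniqueness, and no concavity in the state. The first theorem states that with $N$ objectives, every trajectory is weakly dominated by one that turns at most $N-1$ times and whose swings increase in length. The second states that under strict concavity every efficient trajectory is of this kind: efficiency then excludes cycles, damped oscillations and overshooting, however many agents there are. The third shows that every expanding pattern of $N-1$ turning states occurs, up to an arbitrarily small error, in a smooth problem. Monotonicity is the case $N=1$.

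The closest results for several objectives that we know of are the following. Feinberg and Shwartz (1996) show that a discounted Markov decision problem with $m$ constraints has an optimal policy with at most $m$ randomisations. Bright (2013) shows that a controllable planar problem with a long-run average objective and $m$ averaged constraints has a solution that alternates between $m+1$ steady states or cycles. Both results use convexity of the set of attainable values, which comes from randomisation in the first case and from negligible travel times in the second. For deterministic discounted problems this set need not be convex.

Our proof applies convexity only to short cycles. Adding and removing cycles is Hartl's idea, and shrinking them to constant sections is that of Jaakkola and Wagener. We combine these with the elimination step from the proof of Carathéodory's theorem, iterated in the manner of Beck and Fiala (1981). The statement about the lengths of the swings uses a monotone rearrangement and Jensen's inequality; Akao et al. (2025) used the latter to prove monotonicity in their model.

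## 1 Context

Fix a discount rate $r>0$, a number $N\ge1$ of objectives, and an initial state $x_0$. Inequalities between vectors hold componentwise, and $\mathbf 1=(1,\dots,1)$. The words increasing and monotone are meant in the weak sense.

For every state $\xi\in\mathbb R$, a possibly empty set $F(\xi)\subset\mathbb R\times\mathbb R^N$ lists the feasible pairs $(v,g)$ of a velocity and a vector of payoff rates. A *process* $(x,g)$ consists of a locally absolutely continuous *trajectory* $x:[0,\infty)\to\mathbb R$ and a measurable function $g:[0,\infty)\to\mathbb R^N$, such that

$$x(0)=x_0,\qquad (\dot x(t),g(t))\in F(x(t))\quad\text{a.e.},$$

and such that $g(t)\exp(-rt)$ is integrable. Its *value* is

$$J(x,g)=\int_0^\infty g(t)\exp(-rt)\,\mathrm dt\in\mathbb R^N. \tag{1}$$

A process $(y,h)$ *dominates* $(x,g)$ if $J(y,h)\ge J(x,g)$. A process and its value are *efficient* if every dominating process has the same value.

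**Assumption 1.** *The sets $F(\xi)$ have the following properties.*

*(i) There are constants $C>0$ and $M$ such that $|v|\le C$ and $g\le M\mathbf 1$ for all $\xi$ and all $(v,g)\in F(\xi)$.*

*(ii) The graph $\{(\xi,v,g):(v,g)\in F(\xi)\}$ is closed.*

*(iii) Every set $F(\xi)$ is convex.*

*(iv) If $(v,g)\in F(\xi)$ and $g'\le g$, then $(v,g')\in F(\xi)$.*

The basic example has Lagrange functions $L_1,\dots,L_N$, with values in $\mathbb R\cup\{-\infty\}$, and

$$F(\xi)=\{(v,g): v\in W(\xi),\ g_i\le L_i(\xi,v)\text{ for all }i\}. \tag{2}$$

The assumption holds if the sets $W(\xi)\subset[-C,C]$ are intervals, $W$ has a closed graph, and the $L_i$ are bounded above, upper semi-continuous, and concave in $v$. Compared with Jaakkola and Wagener, we use a differential inclusion instead of axioms on the set of trajectories, and an upper bound on payoffs instead of an integrability condition. General sets $F(\xi)$ are needed for games, where the velocity does not determine the individual payoffs.

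A trajectory has *at most $k$ turning points* if $[0,\infty)$ can be divided into $k+1$ intervals, possibly degenerate, on each of which it is monotone. Let $k$ be the least such number, and let $0=t_0<t_1<\dots<t_k$ be the left endpoints of the intervals. Put $a_j=x(t_j)$, and let $a_{k+1}\in[-\infty,\infty]$ be the limit of $x(t)$ as $t\to\infty$. We call $a_1,\dots,a_k$ the *turning states*. The *swings* from $a_j$ to $a_{j+1}$ alternate in direction. The trajectory is *expanding* if

$$|a_1-a_0|<|a_2-a_1|<\dots<|a_{k+1}-a_k|.$$

Monotone trajectories count as expanding. After each turn, an expanding trajectory recrosses the whole range it has visited so far and goes beyond it. In particular, if the state cannot move to one side of $x_0$, then every expanding trajectory is monotone.

**Theorem 1.** *Let Assumption 1 hold. Every process is dominated by a process whose trajectory has at most $N-1$ turning points and is expanding.*

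Hence every efficient value is attained by such a trajectory. So is the maximum, if it exists, of any increasing function of $J$, such as $\min_i J_i$. The theorem is proved in Section 3, together with two corollaries.

**Corollary 1.** *Let Assumption 1 hold with $N=m+1$. If the problem of maximising $J_1$ subject to lower bounds on $J_2,\dots,J_{m+1}$ is feasible, then it has an expanding solution with at most $m$ turning points.*

The second corollary shows that weighted sums fail only because the turning states have to be chosen.

**Corollary 2.** *Let Assumption 1 hold. Fix turning states $a_1,\dots,a_k$ and a direction. Consider the class of processes that move monotonically from $x_0$ to $a_1$, then to $a_2$, and so on up to $a_k$, and that are monotone in the given direction afterwards. Any convex combination of values in this class is bounded above by a value in the class. Consequently, an efficient process in the class maximises, within the class, a weighted sum of the objectives with non-negative weights that are not all zero.*

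For a statement about all efficient processes we need strict concavity.

**Assumption 2.** *If $(v,g)$ lies strictly between two points of $F(\xi)$ that have different velocities, then $(v,g')\in F(\xi)$ for some $g'\ge g$ with $g'\ne g$.*

In the situation of (2), it is enough that one of the $L_i$ is strictly concave in $v$.

As an example, take the shallow lake game (Mäler et al., 2003) with bounded loadings. Player $i$ chooses $0<u_i\le\bar u$ and receives $\log u_i-c_ix^2$, while

$$\dot x=u_1+\dots+u_N-bx+\frac{x^2}{1+x^2},\qquad b>0,\quad x_0\ge 0.$$

The state remains in a compact interval. For $\xi$ in this interval, let $F(\xi)$ consist of all $(v,g)$ such that some action profile produces the velocity $v$ and payoff rates of at least $g$. Elsewhere let $F(\xi)$ be empty. Assumption 1 follows from the continuity and concavity of the logarithm, since payoff rates that are bounded below keep the actions away from zero. Two profiles with different velocities differ in the action of some player, who gains strictly if the profiles are averaged. This gives Assumption 2.

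**Theorem 2.** *Let Assumptions 1 and 2 hold. The trajectory of every efficient process has at most $N-1$ turning points and is expanding.*

In particular, under these assumptions every bounded efficient trajectory converges. The bound in the two theorems cannot be lowered.

**Theorem 3.** *Let $N\ge2$ and $\varepsilon>0$. Let $a_0=x_0,a_1,\dots,a_N$ be real numbers whose successive differences are non-zero, alternate in sign, and increase strictly in absolute value. There is a problem of the form (2), with $W(\xi)=[-1,1]$ and with $C^\infty$ Lagrange functions that are bounded above and strictly concave in $v$, that has an efficient value with the following property. Every trajectory attaining this value has exactly $N-1$ turning points, and its turning states are within $\varepsilon$ of $a_1,\dots,a_{N-1}$.*

This value maximises no non-trivial weighted sum with non-negative weights, since the maximisers of such a sum are monotone by Theorem 2 with $N=1$.

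## 2 Hartl's lemma for several objectives

From now on Assumption 1 holds. After subtracting a constant from the payoff rates we may take $M=0$, so that all payoff rates are non-positive. We often use the fact that the mean of an integrable function with values in a closed convex set lies in that set.

We extend the vocabulary of Jaakkola and Wagener. A *section* $s$ of duration $\theta\in[0,\infty]$ is a pair of a Lipschitz path and a non-positive payoff rate function, defined from time $0$ to time $\theta$. Its value $J(s)$ is defined as in (1) and is required to be finite. If $s_1$ has finite duration $\theta_1$ and ends where $s_2$ starts, their concatenation has the value

$$J(s_1\cdot s_2)=J(s_1)+\exp(-r\theta_1)J(s_2).$$

A *cycle* is a section of finite duration that ends at its initial state. A *pause* is a section with constant state and constant payoff rate.

Fix a process $(x,g)$ and a time $T>0$, and call the part of the process after time $T$ the *tail*. A *plan with $k$ pauses* is a concatenation

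$$P=s_0\cdot p_1\cdot s_1\cdots p_k\cdot s_k\cdot s_\infty .$$

Here the *links* $s_0,\dots,s_k$ have finite, possibly zero, duration, and the pauses $p_j$ have finite positive duration. The *ending* $s_\infty$ is either the tail or a pause of infinite duration, which is not counted among the $k$ pauses. Let $\Theta(P)$ be the time at which the tail starts in $P$, with $\Theta(P)=\infty$ if the ending is a pause. To control this time we introduce, for $\kappa\in\mathbb R$,

$$J^\kappa(P)=J(P)+\kappa\exp(-r\Theta(P))\mathbf 1 .$$

We shall change the durations of the pauses. If a duration becomes zero, the pause is deleted and the adjacent links are merged. If a duration becomes infinite, that pause becomes the ending and everything after it is discarded.

**Lemma 1 (Exchange lemma).** *Let $P$ be a plan with $N$ pauses, and let $\kappa\in\mathbb R$. By changing the durations of the pauses, we can obtain a plan $P'$ with at most $N-1$ pauses and with $J^\kappa(P')\ge J^\kappa(P)$.*

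*Proof.* Let $p_j$ have duration $\theta_j$ and payoff rate $\pi_j$. Let $\tau_j$ be the total duration of $s_0,\dots,s_{j-1}$, and set

$$q_j=\exp(-r(\theta_1+\dots+\theta_j)),\qquad q_0=1,\qquad \tau_0=0 .$$

Write $\tilde s_j=s_j$ for $j<N$ and $\tilde s_N=s_N\cdot s_\infty$. Then

$$J(P)=\sum_{j=0}^Nq_j\exp(-r\tau_j)J(\tilde s_j)+\frac1r\sum_{j=1}^N(q_{j-1}-q_j)\exp(-r\tau_j)\pi_j .$$

Moreover, $\exp(-r\Theta(P))$ is a constant multiple of $q_N$. Hence $J^\kappa$ is an affine function of $q=(q_1,\dots,q_N)$ on the simplex

$$1\ge q_1\ge\dots\ge q_N\ge0 .$$

The formulas remain valid on the boundary. If $q_N>0$ at a boundary point, then some pause has duration zero. If $q_N=0$, then the first $p_j$ with $q_j=0$ has infinite duration. In both cases at most $N-1$ pauses remain.

The linear part $D$ of the affine function maps $\mathbb R^N$ to itself. If $D$ is singular, choose $u\ne0$ with $Du=0$; otherwise choose $u$ with $Du=\mathbf 1$. Move $q$ in the direction $u$ until it reaches the boundary. □

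For $N=1$ this is Hartl's alternative: a pause may be dropped, or else it may be prolonged for ever.

To apply the lemma, we convert short cycles into pauses. These are only approximately feasible. For $\delta>0$, let $F_\delta(\xi)$ be the closed convex hull of the union of the sets $F(\xi')$ with $|\xi'-\xi|\le C\delta$. A *$\delta$-process* is a section $(y,h)$ of infinite duration with $y(0)=x_0$ and

$$(\dot y(t),\exp(r\delta)h(t))\in F_\delta(y(t))\quad\text{a.e.}$$

As payoff rates are non-positive, Assumption 1(iv) shows that every process is a $\delta$-process.

Let $c$ be a cycle of duration $\delta$ with initial state $b$, obtained by concatenating the pieces of $(x,g)$ over a finite union $A\subset[0,T]$ of intervals. A *premium* for $c$ is a vector $d\ge0$ such that

$$\Big(0,\ \frac1\delta\Big(\int_Ag\,\mathrm dt+d\Big)\Big)\in F_\delta(b).$$

The cycle stays within $C\delta$ of $b$ and has mean velocity zero, so $d=0$ is always a premium. Given a premium, let $p$ be the pause at $b$ with duration $\delta$ and payoff rate

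$$\pi=\exp(-r\delta)\,\frac1\delta\Big(\int_Ag\,\mathrm dt+d\Big).$$

Since $\pi\le0$ and $g\le0$, we have $J(p)\ge\delta\pi$ and $J(c)\le\exp(-r\delta)\int_Ag\,\mathrm dt$. Therefore

$$J(p)\ge J(c)+\exp(-r\delta)\,d. \tag{3}$$

The *reduction* with parameters $T,\delta,\kappa$ starts from the plan $P_0=(x,g)$, which consists of one link of duration $T$ followed by the tail. As long as some link of $P_{n-1}$ contains a cycle of duration $\delta$, we form $P_n$ as follows.

1. Choose such a cycle and a premium $d_n$, and replace the cycle by the corresponding pause.
2. If the plan now has $N$ pauses, apply Lemma 1.

The links always consist of pieces of $(x,g)$ in their original order. The sets $A$ used at different steps are disjoint up to endpoints.

Call a function $y$ *$\varepsilon$-monotone* on an interval if $y(t')\ge y(t)-\varepsilon$ for all $t\le t'$ in the interval, or if this holds for $-y$.

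**Lemma 2.** *The reduction stops after finitely many steps. Every plan $P_n$ is a $\delta$-process, and*

$$J^\kappa(P_n)\ge J(x,g)+\kappa\exp(-rT)\mathbf 1+\sum_{l=1}^n\exp(-r\Theta(P_{l-1}))\,d_l. \tag{4}$$

*The final plan has at most $N$ links, and each of them is $C\delta$-monotone.*

*Proof.* Each step lowers the total duration of the links by at least $\delta$, so there are at most $T/\delta$ steps. The plans are $\delta$-processes by construction, and each has at most $N-1$ pauses.

The cycle replaced at step $l$ ends no later than $\Theta(P_{l-1})$, and replacing it does not change $\Theta$. Inequality (4) thus follows from (3) and Lemma 1.

The last claim is a horizontal chord argument. Let $y$ be the path of a link of the final plan. If its duration is less than $\delta$, the claim follows from the Lipschitz bound. Otherwise the continuous function $y(t+\delta)-y(t)$ has no zero, and so has constant sign, say positive. Given $t\le t'$, write $t'=t+m\delta+\sigma$ with $m$ a non-negative integer and $0\le\sigma<\delta$. Then

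$$y(t')\ge y(t+m\delta)-C\delta\ge y(t)-C\delta. \qquad\square$$

## 3 Concave problems need at most $N-1$ turning points

*Proof of Theorem 1.* We first bound the number of turning points, by passing to the limit in the reduction. Afterwards we make the trajectory expanding.

The passage to the limit rests on a closure lemma of a standard type. We use the theorem of Komlós (1967): a sequence of vector-valued functions that is bounded in $L^1$ of a finite measure has a subsequence whose arithmetic means converge almost everywhere to an integrable function.

**Lemma 3.** *Let $(y_n,h_n)$ be $\delta_n$-processes with $J(y_n,h_n)\ge z_n$, where $\delta_n\to0$ and $z_n\to z\in\mathbb R^N$. Then there is a process $(y,h)$ with $J(y,h)\ge z$ such that a subsequence of the $y_n$ converges to $y$ uniformly on compact sets.*

*Proof.* We first show that

$$\bigcap_{\delta>0}F_\delta(\xi)=F(\xi). \tag{5}$$

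By Carathéodory's theorem, a point $(v,g)$ of the intersection is a limit of convex combinations $\sum_{l=1}^{N+2}\alpha_l^n(v_l^n,g_l^n)$, with $(v_l^n,g_l^n)\in F(\xi_l^n)$ and $\xi_l^n\to\xi$. Along a subsequence, $\alpha_l^n\to\alpha_l$ and $v_l^n\to v_l$. As all $g_l^n$ are non-positive, each sequence $\alpha_l^ng_l^n$ is bounded. For those $l$ with $\alpha_l>0$ we may therefore assume that $g_l^n\to g_l$, and then $(v_l,g_l)\in F(\xi)$. Summing over these $l$ only, we have $v=\sum\alpha_lv_l$ and $g\le\sum\alpha_lg_l$. Assumption 1(iii) and (iv) now give (5).

The $y_n$ are $C$-Lipschitz and start at $x_0$, so we may assume that they converge to some $y$ uniformly on compact sets. The functions $f_n=(\dot y_n,\exp(r\delta_n)h_n)$ are bounded in $L^1(\exp(-rt)\,\mathrm dt)$, because $h_n\le0$ and the values are bounded below. Along a subsequence, their arithmetic means converge almost everywhere to a function $(w,h)$. Dominated convergence gives $w=\dot y$, and Fatou's lemma gives $J(y,h)\ge z$.

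For almost every $t$ and every $\delta>0$, all but finitely many $f_n(t)$ lie in the closed convex set $F_\delta(y(t))$. So does the limit of their means. By (5), $(y,h)$ is a process. □

**Lemma 4.** *Let continuous functions $y_n$ converge to $y$ uniformly on compact sets, and let $T_n\to\infty$ and $\varepsilon_n\to0$. If $[0,T_n)$ can be divided into $N$ intervals on each of which $y_n$ is $\varepsilon_n$-monotone, then $y$ has at most $N-1$ turning points.*

*Proof.* Along a subsequence, the division times converge in $[0,\infty]$ and the direction on each of the $N$ intervals is independent of $n$. Then $y$ is monotone between consecutive limit times. □

Let $(x,g)$ be a process with value $J^*$. Run the reduction with zero premiums and with

$$\delta=1/T,\qquad \kappa=-\exp(rT/2).$$

By (4), the final plan $P$ satisfies

$$J(P)-\exp(rT/2)\exp(-r\Theta(P))\mathbf 1\ge J^*-\exp(-rT/2)\mathbf 1 .$$

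This has two consequences. First, $J(P)\ge J^*-\exp(-rT/2)\mathbf 1$. Second, since $J(P)\le0$, we have $\Theta(P)\to\infty$ as $T\to\infty$.

Join every pause, including a possible infinite one, to the preceding link. By Lemma 2, this divides $[0,\Theta(P))$ into at most $N$ intervals on which the path of $P$ is $C\delta$-monotone. Letting $T\to\infty$, Lemmas 3 and 4 yield a process that dominates $(x,g)$ and has at most $N-1$ turning points.

For the second part of the proof, and for later use, we measure the gain from averaging. Let $e_1,\dots,e_N$ be the unit vectors. For $(v,g)\in F(\xi)$ set

$$\gamma_i=\max\{\gamma\ge0:(v,g+\gamma e_i)\in F(\xi)\},\qquad \Gamma(\xi,v,g)=\frac1N(\gamma_1,\dots,\gamma_N).$$

The $\gamma_i$ are upper semi-continuous on the graph of $F$, so $\Gamma$ is a Borel function. We have $0\le\Gamma\le-g$, and $(v,g+\Gamma)\in F(\xi)$ by convexity. Moreover:

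> (G) Under Assumption 2, if $(v,g)$ is the mean of a probability distribution on $F(\xi)$ whose velocity is not almost surely constant, then $\Gamma(\xi,v,g)\ne0$.

To see this, condition on whether the velocity exceeds $v$. This places $(v,g)$ strictly between two points of $F(\xi)$ with different velocities. Assumptions 2 and 1(iv) then make some $\gamma_i$ positive.

**Lemma 5.** *Let $0\le\sigma<\tau\le\infty$ and $a\le b$, where $a$ is finite, and $b=\infty$ precisely if $\tau=\infty$. Let $X,V,G$ be measurable functions on a finite measure space $(\Omega,\nu)$, with $a\le X\le b$, $(V,G)\in F(X)$, and $G$ integrable. Assume that*

$$\int_\Omega\big(\Psi'(X)V-r\Psi(X)\big)\,\mathrm d\nu=\Psi(b)\exp(-r\tau)-\Psi(a)\exp(-r\sigma) \tag{6}$$

*for every $C^1$ function $\Psi$ whose derivative has compact support; the first term on the right is zero if $\tau=\infty$.*

*Then there is a pair $(y,h)$, defined from time $\sigma$ to time $\tau$ and satisfying $(\dot y,h)\in F(y)$ a.e., such that $y$ is Lipschitz and increasing, $y(\sigma)=a$, $y(\tau)=b$ if $\tau<\infty$, and*

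$$\int_\sigma^\tau h(t)\exp(-rt)\,\mathrm dt\ge\int_\Omega G\,\mathrm d\nu. \tag{7}$$

*Under Assumption 2, the two sides of (7) differ unless $V\ge0$ almost everywhere.*

*Proof.* Let $\mu$ be the measure $\exp(-rt)\,\mathrm dt$ on $(\sigma,\tau)$. Taking $\Psi=1$ shows that $\mu$ and $\nu$ have the same mass. Let $y$ be an increasing function on $(\sigma,\tau)$ whose distribution under $\mu$ is that of $X$ under $\nu$. Set $y(\sigma)=a$, and $y(\tau)=b$ if $\tau<\infty$. Partial integration and (6) give, for the Stieltjes integral,

$$\int_\sigma^\tau\exp(-rt)\,\mathrm d\Psi(y(t))=\int_\Omega\Psi'(X)V\,\mathrm d\nu. \tag{8}$$

If $\Psi'\ge0$, the right hand side is at most $C\int\Psi'(y)\,\mathrm d\mu$.

If $y$ had a jump, we could take a non-zero $\Psi'\ge0$ supported in an interval skipped by $y$. The left hand side of (8) would be positive while the bound is zero. So $y$ is continuous. For $t<t'$, let $\Psi'$ increase to the indicator function of $(y(t),y(t'))$. This gives

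$$\int_t^{t'}\exp(-ru)\,\mathrm dy(u)\le C\int_t^{t'}\exp(-ru)\,\mathrm du .$$

As $t$ and $t'$ are arbitrary, $y$ is $C$-Lipschitz.

Let $(\bar v(\xi),\bar g(\xi))$ be the conditional mean of $(V,G)$ given $X=\xi$. It lies in $F(\xi)$ for almost every $\xi$ with respect to the distribution of $X$. Equation (8) now reads

$$\int\Psi'(y)\,\dot y\,\mathrm d\mu=\int\Psi'(y)\,\bar v(y)\,\mathrm d\mu .$$

The derivative $\dot y$ is almost everywhere a measurable function of $y$, because it vanishes on the intervals where $y$ is constant and $y$ is injective elsewhere. Hence $\dot y=\bar v(y)$ a.e. The function

$$h=\bar g(y)+\Gamma(y,\bar v(y),\bar g(y))$$

therefore satisfies $(\dot y,h)\in F(y)$ a.e., as well as (7).

If equality holds in (7), the term $\Gamma$ vanishes almost everywhere. Under Assumption 2, property (G) then implies $V=\bar v(X)\ge0$ almost everywhere. □

Condition (6) holds for any piece $(X,V,G)=(x,\dot x,g)$ of a process with $x(\sigma)=a$ and, if $\tau<\infty$, $x(\tau)=b$, where $\nu=\mu$. Indeed, its left hand side is then the integral of the derivative of $\Psi(x(t))\exp(-rt)$. By reflection, the lemma also has a version for decreasing paths.

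**Lemma 6.** *A process whose trajectory has finitely many turning points and is not expanding is dominated by a process with fewer turning points. Under Assumption 2 it is not efficient.*

*Proof.* Use the notation $t_j,a_j$ of Section 1. Let $j\le k$ be the largest index with $|a_{j+1}-a_j|\le|a_j-a_{j-1}|$. By symmetry we may assume that $a_{j-1}<a_j$, so that $a_{j-1}\le a_{j+1}<a_j$.

If $j\ge k-1$, then $x\ge a_{j-1}$ on $[t_{j-1},\infty)$. If $j\le k-2$, the choice of $j$ gives $a_{j+2}>a_j$, and then $a_{j-1}\le x\le a_{j+2}$ on $[t_{j-1},t_{j+2}]$.

In either case Lemma 5 replaces the process on the interval in question by an increasing one, with no loss of value. This lowers the number of turning points. As $\dot x<0$ on a subset of positive measure of the interval, the value changes if Assumption 2 holds. □

Applying Lemma 6 at most $N-1$ times completes the proof of Theorem 1. □

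*Proof of Corollary 1.* Lemma 3, applied to a maximising sequence, provides a solution. Any process that dominates it is also a solution, so Theorem 1 gives the result. □

*Proof of Corollary 2.* Take $0<\alpha<1$ and two processes in the class, which complete their $j$-th swings at times $t_j'$ and $t_j''$ respectively. Define $t_0=0$, $t_{k+1}=\infty$, and

$$\exp(-rt_j)=\alpha\exp(-rt_j')+(1-\alpha)\exp(-rt_j'').$$

For $j=1,\dots,k+1$, let $\Omega$ be the disjoint union of the time intervals of the two $j$-th swings, with measures $\alpha\exp(-rt)\,\mathrm dt$ and $(1-\alpha)\exp(-rt)\,\mathrm dt$. By linearity, (6) holds with $\sigma=t_{j-1}$ and $\tau=t_j$. The pieces given by Lemma 5, or by its reflection, form a process in the class. Its value is at least the convex combination of the two given values.

The vectors that are bounded above by a value in the class thus form a convex set. If $J^*$ is an efficient value in the class, separating this set from $J^*+(0,\infty)^N$ gives the weights. □

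## 4 All efficient trajectories of strictly concave problems have at most $N-1$ turning points

*Proof of Theorem 2.* If a trajectory has too many turning points, the reduction has to remove a definite amount of motion. We show that strict concavity turns this motion into premiums whose sum does not vanish as $\delta\to0$. A small positive $\kappa$ prevents the premiums from being discounted away.

Let $(x,g)$ be efficient, with value $J^*$. By Lemma 6 it suffices to bound the number of turning points. Assume that the bound fails. By Lemma 4, applied with $y_n=x$, there are $T>0$ and $\varepsilon>0$ such that

$$[0,T]\text{ cannot be divided into }N\text{ intervals on which }x\text{ is }\varepsilon\text{-monotone}. \tag{9}$$

Let $Z$ be the set of $t\in[0,T]$ at which $\dot x(t)$ exists and is not zero. We write $\lambda$ for Lebesgue measure, and $|d|=d_1+\dots+d_N$ for a vector $d\ge0$.

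**Lemma 7.** *There is a measurable function $\varphi:[0,T]\to[0,1]$, positive almost everywhere on $Z$ and independent of $\delta$, with the following property. Every cycle formed from the pieces of $(x,g)$ over a finite union $A\subset[0,T]$ of intervals has a premium $d$ with*

$$|d|\ge\int_A\varphi\,\mathrm dt .$$

*Proof.* We may take $g$ to be a Borel function. Let $E(\xi)=\{t\in[0,T]:x(t)=\xi\}$. The area formula for Lipschitz functions (Evans & Gariepy, 1992) states that

$$\int_0^Tf(t)|\dot x(t)|\,\mathrm dt=\int_{\mathbb R}\sum_{t\in E(\xi)}f(t)\,\mathrm d\xi \tag{10}$$

for Borel functions $f$ that are of one sign or integrable. Applied to indicator functions, it yields a Borel set $R\subset\mathbb R$ of full measure such that for $\xi\in R$ the set $E(\xi)$ is finite, is contained in $Z$, and consists of times at which $(\dot x,g)\in F(\xi)$. It also shows that the preimage under $x$ of a null set meets $Z$ in a null set.

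Let $\xi\in R$. For a non-empty $S\subset E(\xi)$, let $(v_S,g_S)$ be the mean of the points $(\dot x(t),g(t))$, $t\in S$, with weights proportional to $1/|\dot x(t)|$. Call $S$ *balanced* if it contains equally many times with $\dot x>0$ and with $\dot x<0$. For a balanced set we have $v_S=0$, and $\Gamma(\xi,0,g_S)\ne0$ by (G).

If $x(t)=\xi\in R$, let $\varphi(t)$ be the minimum of $1$ and the finitely many positive numbers $|\Gamma(\xi,0,g_S)|$ with $S\subset E(\xi)$ balanced. Otherwise let $\varphi(t)=0$. The number of elements of $E(\xi)\cap[0,u]$ is a Borel function of $\xi$ for every $u$. Hence the elements of $E(\xi)$, in increasing order, are Borel functions of $\xi\in R$, and $\varphi$ is measurable. It is positive almost everywhere on $Z$.

Now let $A$ give a cycle, with duration $\delta$ and initial state $b$. Then $\int_A\psi(x)\dot x\,\mathrm dt=0$ for every continuous $\psi$. By (10), the set $S(\xi)=A\cap E(\xi)$ is therefore empty or balanced for almost every $\xi$. For almost every $t\in A\cap Z$ we can thus define

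$$\tilde g(t)=g_{S(x(t))}+\Gamma\big(x(t),0,g_{S(x(t))}\big).$$

On $A\setminus Z$ set $\tilde g=g$. Then $(0,\tilde g(t))\in F(x(t))$ almost everywhere on $A$, so the mean of $(0,\tilde g)$ over $A$ lies in $F_\delta(b)$. By (10) and the choice of the weights,

$$\int_{A\cap Z}g_{S(x(t))}\,\mathrm dt=\int_{A\cap Z}g(t)\,\mathrm dt .$$

It follows that $d=\int_{A\cap Z}\Gamma\big(x(t),0,g_{S(x(t))}\big)\,\mathrm dt$ is a premium, and it satisfies the stated bound. □

Run the reduction with the time $T$ from (9), with $\kappa>0$, and with the premiums of Lemma 7. We claim that for fixed $\kappa$ and all sufficiently small $\delta$,

$$\Theta(P_n)\le T+1\quad\text{for every plan }P_n\text{ of the reduction}. \tag{11}$$

Otherwise (4) provides, for a sequence of $\delta$ tending to zero, $\delta$-processes with values of at least

$$J^*+\kappa\big(\exp(-rT)-\exp(-r(T+1))\big)\mathbf 1 .$$

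By Lemma 3, this contradicts efficiency.

When (11) holds, no pause has become infinite, so no link has been discarded. Let $U$ be the union of the sets $A$ used in the reduction. The links of the final plan consist of the pieces of $(x,g)$ over $[0,T]\setminus U$. Consider

$$\tilde x(t)=x_0+\int_{[0,t]\setminus U}\dot x(u)\,\mathrm du .$$

This function runs through the links in order and is constant on the intervals of $U$. By Lemma 2, $[0,T]$ can be divided into $N$ intervals on which $\tilde x$ is $C\delta$-monotone. Increments of $x$ and of $\tilde x$ differ by at most $C\lambda(U\cap Z)$. Hence (9) implies

$$C\delta+C\lambda(U\cap Z)>\varepsilon .$$

For $\delta\le\varepsilon/(2C)$ we obtain $\lambda(U\cap Z)\ge\varepsilon/(2C)$. The sum $d$ of all premiums then satisfies

$$|d|\ge\int_U\varphi\,\mathrm dt\ge\eta,\qquad\text{where}\quad \eta=\inf\Big\{\int_B\varphi\,\mathrm dt:B\subset Z,\ \lambda(B)\ge\frac{\varepsilon}{2C}\Big\}.$$

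The number $\eta$ depends neither on $\delta$ nor on $\kappa$. It is positive, since $\varphi>0$ almost everywhere on $Z$ and $Z$ has finite measure.

By (4) and (11), the final plan satisfies

$$J(P)\ge J^*-\kappa\mathbf 1+\exp(-r(T+1))\,\eta\,\frac{d}{|d|}.$$

Let $\kappa\to0$, and let $\delta\to0$ fast enough for (11) to hold. Along a subsequence, $d/|d|$ converges to a vector $d^*\ge0$ with $|d^*|=1$. Lemma 3 yields a process with a value of at least $J^*+\exp(-r(T+1))\,\eta\,d^*$. This contradicts the efficiency of $(x,g)$. □

## 5 The bound is attained

*Proof of Theorem 3.* We first treat a problem in which agent $i$ is paid only at the state $a_i$, and we smooth it afterwards. In this *limit problem* $W(\xi)=[-1,1]$, and $L_i(\xi,v)$ equals $1$ if $\xi=a_i$ and $0$ otherwise. It satisfies Assumption 1.

Each $a_l$ lies outside the closed interval spanned by its predecessors. Let $\Delta>0$ be the smallest distance between two of the points $a_0,\dots,a_N$, and let

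$$D_i=|a_1-a_0|+\dots+|a_i-a_{i-1}| .$$

Choose positive weights $w_1,\dots,w_N$ with sum $1$ that decrease so fast that

$$\sum_{j>i}w_j<(\exp(2r\Delta)-1)\,w_i\quad\text{for all }i. \tag{12}$$

Let $x^*$ travel at unit speed to $a_1$, then to $a_2$, and so on. On reaching $a_i$ for the first time, it waits until its total waiting time $\omega$ satisfies $\exp(-r\omega)=\sum_{j>i}w_j$; at $a_N$ it waits for ever. The resulting value $z$ has components $z_i=w_i\exp(-rD_i)/r$.

**Lemma 8.** *If a process $(y,h)$ of the limit problem has a value of at least $z$, then there are times $0=u_0<u_1<\dots<u_N$ such that $y(u_i)=a_i$ and $y$ is monotone on every $[u_{i-1},u_i]$.*

*Proof.* As $z_i>0$, the trajectory visits $a_i$; let $u_i$ be the time of the first visit. Let $\omega(t)$ be the time spent in $\{a_1,\dots,a_N\}$ up to time $t$, and set $\rho(t)=t-\omega(t)$ and $\rho_i=\rho(u_i)$. Since $\dot y=0$ almost everywhere on a level set, the variation of $y$ over any interval is at most the increment of $\rho$.

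Whenever $y(t)=a_i$, we have $t\ge\omega(t)+\rho_i$. Therefore

$$\sum_{i=1}^Nw_i\exp(r(\rho_i-D_i))\le r\sum_{i=1}^N\exp(r\rho_i)J_i(y,h)\le r\int_0^\infty\dot\omega\exp(-r\omega)\,\mathrm dt\le1. \tag{13}$$

Suppose that the first visits do not occur in the order $a_1,\dots,a_N$. Then for some $i$ they begin with $a_1,\dots,a_{i-1},a_l$, where $l>i$. The detour through $a_l$ gives $\rho_i\ge D_i+2\Delta$, while $\rho_j\ge D_j$ for $j<i$. By (12), the left hand side of (13) then exceeds $1$, which is impossible.

So $u_1<\dots<u_N$, and $\rho_i\ge D_i$ for all $i$. Now (13) forces $\rho_i=D_i$. The variation of $y$ over $[u_{i-1},u_i]$ is thus at most $|a_i-a_{i-1}|$, and $y$ is monotone on this interval. □

Let $\beta$ be a $C^\infty$ function supported in $[-1,1]$, with $0\le\beta\le\beta(0)=1$. For integers $n>2/\Delta$, define problem $n$ by

$$L_i^n(\xi,v)=\beta(n(\xi-a_i))-v^2/n,\qquad W(\xi)=[-1,1].$$

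It satisfies Assumptions 1 and 2, and in it $x^*$ earns at least $z-\mathbf 1/(rn)$. By Lemma 3, some process maximises $J_1+\dots+J_N$ among those that earn at least this vector. Its value $z^n$ is efficient.

Let $y_n$ be any trajectory that attains $z^n$ in problem $n$. A pair $(v,g)$ that is feasible at $\xi$ in problem $n$ is feasible in the limit problem at a state within $1/n$ of $\xi$. After subtracting $1$ from all payoff rates, processes of problem $n$ are therefore $(1/n)$-processes of the limit problem. By Lemma 3, every subsequence of the $y_n$ has a further subsequence that converges, uniformly on compact sets, to a trajectory $y$ as in Lemma 8.

For $1\le i\le N-1$, the state $a_i$ is the maximum or the minimum of $y$ on $[u_{i-1},u_{i+1}]$, and it differs from both endpoint values. The corresponding extreme value of $y_n$ converges to $a_i$ along the subsequence, and for large $n$ it is a turning state of $y_n$. These $N-1$ turning states are distinct and occur in the order of their indices. By Theorem 2 there are no others.

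As the $y_n$ and the first subsequence were arbitrary, problem $n$ and the value $z^n$ have the required property for all large $n$. □

The common discount rate cannot be dispensed with. Let two agents have rates $0<r_1<r_2$, and take any distinct states $a_1,\dots,a_m$. Let the vector of payoff rates at $a_j$ be the Euclidean unit vector in the direction of $(\exp(-r_1j),\exp(-r_2j))$, and let it be zero at all other states. Allow all velocities in $[-C,C]$.

For $t$ in a small interval around $j$, the discounted sum of the two payoff rates is largest at $a_j$ and only there. The sum $J_1+J_2$ has a maximiser, by the Arzelà–Ascoli theorem and Fatou's lemma, and its value is efficient. As $C\to\infty$, the maximum tends to the integral of the pointwise maximum of the discounted sum. For large $C$, every maximiser must therefore visit $a_1,\dots,a_m$ in this order. With unequal discount rates, two agents can thus require any number of turning points.
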